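# Sharp stability thresholds for the variance-reduced modified extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the double-loop forward-backward-forward scheme proposed by Cui, Shanbhag and Staudigl for stochastic hierarchical games. It reuses one accurate operator evaluation for $K$ cheap steps. We ask how large these steps may be if the last iterate is to converge on every monotone problem with mean-square Lipschitz constant $L$. For monotone inclusions, a constant step $\gamma$ is admissible if and only if $\gamma L<\tan\frac{\pi}{2K+2}$. Games are strictly more stable: their critical value of $K\gamma L$ tends to $\sqrt3$ instead of $\pi/2$. Lengthening only the first inner step raises the admissible size of all the others from order $K^{-1}$ to order $K^{-3/4}$, and no choice of steps does better on average. With Tikhonov regularization, $M$ scenarios and condition number $\kappa$, the optimally tuned scheme has oracle complexity $\Theta(M+\min\{\kappa^2,M^{3/4}\kappa\})$. An averaged restart reduces this to $O(M+\sqrt M\kappa)$ without changing the inner loop.

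## 1 Introduction

Consider $N$ leaders, where leader $i$ anticipates the response $y_i(x_i)$ of a private follower and solves

$$\min_{x_i\in\mathcal X_i}\ f_i(x_i,x_{-i})+h_i(x_i),\qquad h_i(x_i)\triangleq g_i(x_i,y_i(x_i)).\tag{P}$$

The loss $f_i$ is an expectation, $h_i$ is convex, and $V=(\nabla_{x_i}f_i)_i$ is monotone. Cui, Shanbhag and Staudigl [7] replace $h=\sum_ih_i$ by a smoothed function $h^\delta$ and add a Tikhonov term. This leads to the inclusion

$$0\in F(x)+B(x),\tag{1.1}$$

where $F=V+\nabla h^\delta+\eta\,\mathrm{Id}$ and $B$ is the normal cone of $\mathcal X=\prod_i\mathcal X_i$.

Their method, VRHGS, estimates $F$ accurately at one point, which we call the *anchor*. It then performs $K$ steps of Tseng's method, each using this estimate and one fresh sample. They prove last-iterate convergence for vanishing steps, and bound the gap of an averaged iterate when $K\gamma=1$.

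Anchors are expensive, so one wants to travel far on each of them. This raises the question studied here: *how far can the inner loop travel on one anchor before the method stops converging?* For $K=1$ the answer is Tseng's condition $\gamma L<1$ [14].

### 1.1 Our contributions and related work

**Variance reduction for monotone problems.** Palaniappan and Bach [12] extended SVRG [11] to strongly monotone sums of $M$ operators, at a cost of $O(M+\kappa^2)$ per halving of the error. The extragradient variant in [6] is also analyzed under strong monotonicity. For merely monotone problems, the forward-reflected-backward method of [2] admits steps of order $1/(KL)$, where $K$ is the mean epoch length.

Steps of order $1/(\sqrt KL)$ are obtained in [4, 1] by pulling every inner iterate towards the anchor, a device known as negative momentum. The resulting $\sqrt M$ dependence is optimal in the standard incremental model [9]. VRHGS has no such pull, and the step-size condition of [1] becomes empty when the pull is removed.

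We are not aware of a necessary step-size condition for this scheme with $K>1$. We obtain the following results, with $\kappa=L/\eta$.

| Variant | Admissible $L\sum_k\gamma_k$ | Cost of halving the error |
|---|---|---|
| Constant step, inclusions | exactly the values below $K\tan\frac{\pi}{2K+2}$ | $\Theta(M+\min\{\kappa^2,M\kappa\})$ |
| Constant step, games | threshold tends to $\sqrt3$ | $\Theta(M+\min\{\kappa^2,M\kappa\})$ |
| Best variable steps | $\Theta(K^{1/4})$ | $\Theta(M+\min\{\kappa^2,M^{3/4}\kappa\})$ |
| Averaged restart | $\sqrt{K/8}$ suffices | $O(M+\sqrt M\kappa)$ |

The last row matches the known optimal complexity. It shows that the loss in the other rows comes from restarting at the last iterate, and that negative momentum is not needed to remove it.

**Step sizes and averaging.** Mini-batch versions of Tseng's method are studied in [3]. Unequal steps stabilize the stochastic extragradient method in [10], although there they differ within each iteration. Averaged anchors are standard in convex minimization [15], restarts from averages are used experimentally in [6], and the two ends of an epoch are averaged in [5]. Our averaged restart borrows from these ideas.

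The first threshold rests on a discrete Wirtinger inequality in the spirit of [8]. The threshold $\sqrt3$ requires a new Lyapunov function and uses the cyclic monotonicity of subdifferentials.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

**Assumption 1.** The operator $B$ is maximally monotone on $\mathbb R^n$, the map $F:\mathbb R^n\to\mathbb R^n$ is monotone, and the solution set $\mathcal S$ of (1.1) is nonempty.

**Assumption 2.** There is a square-integrable oracle with $\mathbb E\hat F(x,\xi)=F(x)$ and

$$\|\hat F(x,\xi)-\hat F(x',\xi)\|\le L|x-x'|\qquad\forall x,x'\in\mathbb R^n.\tag{2.1}$$

We call the problem *variational* if $B=\partial g$ for a proper, closed and convex function $g$.

*Remark 2.1.* For fixed $\delta>0$ and $\eta\ge0$, the smoothed game (P) is variational, with $g$ the indicator of $\mathcal X$. Since anchors can leave $\mathcal X$, we take the convexity, monotonicity and Lipschitz hypotheses to hold on the whole space. The estimator of $\nabla h_i^\delta$ in [7] is $n_iW_i(h_i(x_i+\delta W_i)-h_i(x_i))/\delta$, with $W_i$ uniform on the unit sphere of $\mathbb R^{n_i}$. If $h_i$ is $L_{h_i}$-Lipschitz and the oracle for $V$ satisfies (2.1) with constant $L_f$, we may take $L=L_f+2\max_in_iL_{h_i}/\delta+\eta$.

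The resolvent $J_\gamma=(\mathrm{Id}+\gamma B)^{-1}$ is nonexpansive. Since $F$ is monotone and $L$-Lipschitz,

$$|x-x'-\gamma(F(x)-F(x'))|^2\le(1+\gamma^2L^2)|x-x'|^2.\tag{2.2}$$

## 3 The variance-reduced forward-backward-forward scheme

### 3.1 The outer loop

In epoch $t$, let $\bar F^t$ be the mean of $b_t$ independent oracle values at the anchor $x^t$. We allow $b_t=\infty$, meaning $\bar F^t=F(x^t)$, and then call the anchor *exact*. We assume throughout that $\sum_tb_t^{-1/2}<\infty$.

### 3.2 The inner loop

Set $z_0=x^t$. For $k=1,\dots,K$, draw a fresh sample $\xi_k$ and compute

$$w_k=J_{\gamma_k}(z_{k-1}-\gamma_k\bar F^t),\qquad z_k=w_k-\gamma_k\big(\hat F(w_k,\xi_k)-\hat F(x^t,\xi_k)\big).\tag{3.1}$$

The next anchor is $x^{t+1}=z_K$. For $\gamma_k\equiv\gamma$ this is the procedure SFBF of [7], where $w_k$ is denoted by $z_{k-1/2}$.

A *tuning* is a vector of positive numbers $q_k=\gamma_kL$, $1\le k\le K$, used in every epoch. Put

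$$s_k=\sum_{j\le k}q_j,\qquad S=s_K,\qquad Q=\sum_kq_k^2,\qquad Z=\sum_kq_k^2s_k^2.$$

We call $S$ the *reach* of the tuning. From $s_k^2\ge\sum_{j\le k}q_j^2$, from $S^2\le2\sum_kq_ks_k$, and from the Cauchy–Schwarz inequality, we get

$$Q^2\le2Z,\qquad S^4\le4KZ.\tag{3.2}$$

**Definition 3.1.** A tuning is *stable* on a class of problems if $x^t$ converges almost surely to a point of $\mathcal S$ for every problem in the class, every $x^0$, and every batch sequence as above.

**Discussion.** For a constant step, eliminating $z_k$ and setting $w_0=x^t$ gives

$$w_{k+1}=J_\gamma\Big(w_k-\gamma\big[\bar F^t+\hat F(w_k,\xi_k)-\hat F(x^t,\xi_k)\big]\Big),\tag{3.3}$$

where the oracle difference is zero for $k=0$. An epoch therefore consists of $K$ proximal SVRG steps and a single Tseng correction. That one correction has to offset the expansion caused by all $K$ forward steps.

## 4 Main Results

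Assumptions 1 and 2 are in force throughout. The longer proofs are deferred to Section 6.

### 4.1 The energy inequality

Consider one epoch with a deterministic exact anchor $x$ and output $x^+$. Define

$$\beta_k=\frac{z_{k-1}-w_k}{\gamma_k}-F(x)\in B(w_k),\qquad A_k=F(w_k)+\beta_k,$$

$$r_k=\|w_k-x\|,\qquad d_k=\|w_k-z_{k-1}\|.$$

Let $\zeta_k=\hat F(w_k,\xi_k)-\hat F(x,\xi_k)-F(w_k)+F(x)$. This error has conditional mean zero, and $\|\zeta_k\|\le Lr_k$. The residual $d_1=d_1(x)$ is continuous in $x$ and vanishes exactly on $\mathcal S$.

**Lemma 4.1.** For every $u\in\mathbb R^n$,

$$\|z_k-u\|^2\le\|z_{k-1}-u\|^2-d_k^2+q_k^2r_k^2-2\gamma_k\mathbb E\langle A_k,w_k-u\rangle.$$

Equality holds if (2.1) is an identity. If $u\in\mathcal S$, then $\langle A_k,w_k-u\rangle\ge0$.

*Proof.* We have $z_k-z_{k-1}=-\gamma_k(A_k+\zeta_k)$ and

$$|z_k-u|^2-|z_{k-1}-u|^2=|z_k-w_k|^2-|z_{k-1}-w_k|^2+2\langle z_k-z_{k-1},w_k-u\rangle.$$

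Take expectations and apply (2.1). The last claim is monotonicity of $F+B$. ∎

### 4.2 Almost sure convergence with a constant step

**Theorem 4.2.** A constant step $\gamma$ is stable on the class of all problems (1.1) if and only if

$$\gamma L<\tan\frac{\pi}{2K+2}.$$

Necessity holds already for linear problems in the plane with a noiseless oracle.

The critical reach in Theorem 4.2 tends to $\pi/2$. The extremal operator $B$ is skew-symmetric, so it is not a normal cone. For games the threshold is asymptotically larger.

**Theorem 4.3.** There is an absolute constant $C$ such that a constant step is stable on variational problems whenever

$$K\gamma L\le\sqrt3-CK^{-1/6}.$$

If $(\gamma L)^2(K+1)(2K+1)>6$, and in particular if $K\gamma L\ge\sqrt3$, it is not stable even on bilinear zero-sum games with two scenarios.

### 4.3 Variable steps and averaged restarts

**Theorem 4.4.** The tuning

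$$q_1=1/\sqrt3,\qquad q_2=\dots=q_K=\tfrac14K^{-3/4}\tag{4.1}$$

is stable on all problems (1.1), and its reach is at least $\frac14K^{1/4}$. Conversely, every tuning that is stable on bilinear zero-sum games has reach at most $(8K)^{1/4}$.

For large $K$, the constant tuning $\frac14K^{-3/4}$ is unstable by Theorem 4.3. Thus *increasing* one step can turn a divergent scheme into a convergent one.

**Proposition 4.5.** Keep the inner loop (3.1), but restart from

$$x^{t+1}=\frac12x^t+\frac1{2K}\sum_{k=1}^Kz_k.\tag{4.2}$$

Then every constant step with $\gamma L\le(8K)^{-1/2}$ is stable on all problems (1.1).

### 4.4 Finite-time complexity

A Tikhonov term permits larger steps, and the next result accounts for this. Suppose that $F$ is $\eta$-strongly monotone, and put $\kappa=L/\eta$. Let $\xi$ be uniform on $M\ge2$ scenarios and let the anchors be exact, so that an epoch costs $M+2K$ oracle calls.

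Let $\mathsf{OC}(M,\kappa)$ be the least value of $T(M+2K)$ over all tunings and all $T\ge1$ that guarantee

$$\mathbb E|x^T-x^*|^2\le\tfrac12|x^0-x^*|^2$$

for every such problem and every $x^0$. Here $x^*$ is the unique solution, and the tuning may depend on $M$ and $\kappa$.

**Theorem 4.6.** With absolute implied constants:

(a) for constant steps, $\mathsf{OC}(M,\kappa)=\Theta(M+\min\{\kappa^2,M\kappa\})$;

(b) for arbitrary tunings, $\mathsf{OC}(M,\kappa)=\Theta(M+\min\{\kappa^2,M^{3/4}\kappa\})$;

(c) with the restart (4.2), $\mathsf{OC}(M,\kappa)=O(M+\sqrt M\kappa)$.

The lower bounds hold already for Tikhonov-regularized bilinear zero-sum games.

## 5 An unstable market game

From now on $L=1$. This is no restriction, because dividing $F,\hat F,B$ by $L$ and multiplying the steps by $L$ leaves the iterates unchanged.

In the power market of [7], firms and pricing players interact bilinearly. A stylized version of this interaction gives all our lower bounds for games. A firm chooses a dispatch deviation $x_1\in\mathbb R^2$ and a pricing player chooses a price deviation $x_2\in\mathbb R^2$. There are no hierarchical costs, and the sampled losses are $\pm x_1^\top(\omega I+\sigma\xi R)x_2$, where

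$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\sigma=\sqrt{1-\omega^2},$$

and $\xi$ is a uniform random sign. The oracle is

$$\hat F(x,\xi)=(\omega\mathbf i+\sigma\xi\mathbf j)x,\qquad\mathbf i=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad\mathbf j=\begin{pmatrix}0&R\\R&0\end{pmatrix}.\tag{5.1}$$

The matrices $\mathbf i,\mathbf j$ are skew-symmetric, anticommute, and square to $-\mathrm{Id}$. They generate a copy of the quaternions, so every matrix $P$ in this algebra satisfies $|Px|=|P||x|$, where $|P|$ is the operator norm. In particular, (2.1) is an identity. For $\omega>0$, the origin is the only equilibrium on any convex strategy set containing it in its interior.

**Proposition 5.1.** Suppose that $Z>Q$, and let $\omega>0$ be small enough.

(a) If $\mathcal X=\mathbb R^4$, the anchors are exact and $x^0\ne0$, then $|x^t|\to\infty$ almost surely.

(b) If $\mathcal X$ is closed and convex with $0$ in its interior, then almost surely $x^t$ either hits $0$ in finite time or does not converge to $0$.

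*Proof.* (a) An epoch has the form $x^+=Px$, with $P$ a random quaternion. For $\omega=0$ we have $P=\mathrm{Id}$. Conjugation by $\mathbf j$ replaces $\omega$ by $-\omega$, so the smooth function $|P|^2$ is even in $\omega$. Hence $|P|^2=1+O(\omega^2)$ uniformly over the $2^K$ sign patterns, and

$$\mathbb E\log|P|^2=\mathbb E|P|^2-1+O(\omega^4).$$

Let $|x|=1$. The means of the iterates follow (3.1) with the noiseless oracle $\omega\mathbf i$. Therefore $r_k\ge|\mathbb Ew_k-x|=\omega s_k+O(\omega^2)$. Also $d_k=q_k\omega$ and $\langle A_k,w_k\rangle=0$. The equality case of Lemma 4.1 gives

$$\mathbb E|P|^2-1=\sum_kq_k^2(r_k^2-\omega^2)\ge\omega^2(Z-Q)-O(\omega^3).$$

For small $\omega$ we thus have $|P|\ge\frac12$ and $\mathbb E\log|P|>0$. The multipliers $P_t$ of different epochs are i.i.d., so the strong law of large numbers proves (a).

(b) If $x^t\to0$, the projections are eventually inactive. Then $x^{t+1}=\tilde P_tx^t$, where $\tilde P_t$ is the multiplier with a mini-batch anchor. Since $\sum_tb_t^{-1}<\infty$, the batch means of $\xi$ tend to zero almost surely, and so $\tilde P_t-P_t\to0$. The tail products of the $|\tilde P_t|$ therefore tend to infinity. This is compatible with $x^t\to0$ only if some $x^t$ equals $0$. ∎

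*Remark 5.1.* The choice $\gamma=\eta=1/K$ made in [7] can be unstable even without noise. For $F=\pi\mathbf i+\eta\,\mathrm{Id}$ and $\alpha=\gamma(\pi\mathbf i+\eta)$, the multiplier is $P=\alpha+(1-\alpha)^{K+1}$. Hence $|P|=1+(\pi^2/2-1)/K+O(K^{-2})$. This does not contradict the gap bound of [7], which concerns an averaged iterate on a compact set.

## 6 Proofs of the Main Theorems

### 6.1 A convergence criterion

**Lemma 6.1.** Consider either restart rule. Let $\Phi\ge0$ vanish on $\mathcal S$, with $\sqrt\Phi$ Lipschitz. Suppose there is $c>0$ such that, for every exact anchor $x$ and every $x^*\in\mathcal S$,

$$\mathbb E\big[|x^+-x^*|^2+\Phi(x^+)\big]\le|x-x^*|^2+\Phi(x)-c\,d_1(x)^2.$$

Then $x^t$ converges almost surely to a point of $\mathcal S$.

*Proof.* Put $W=|\cdot-x^*|^2+\Phi$, and note that $\sqrt W$ is Lipschitz. Conditionally on $x^t$, the error $e=\bar F^t-F(x^t)$ satisfies $\|e\|\le C_1b_t^{-1/2}(1+|x^t-x^*|)$.

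Run the epoch with and without this error, using the same inner samples. The differences between the two runs satisfy

$$\|\Delta w_k\|\le\|\Delta z_{k-1}\|+q_k\|e\|,\qquad\|\Delta z_k\|\le(1+q_k)\|\Delta w_k\|.$$

The outputs therefore differ by at most $C_2\|e\|$ in $L^2$. Minkowski's inequality yields

$$\mathbb E[W(x^{t+1})\mid x^0,\dots,x^t]\le W(x^t)-c\,d_1(x^t)^2+C_3b_t^{-1/2}(1+W(x^t)).$$

Because $\sum_tb_t^{-1/2}<\infty$, the Robbins–Siegmund theorem [13] shows that, almost surely, $W(x^t)$ converges and $\sum_td_1(x^t)^2<\infty$. Thus $(x^t)$ is bounded, its cluster points lie in $\mathcal S$, and $\Phi(x^t)\to0$.

It follows that, almost surely, $|x^t-x^*|$ converges for all $x^*$ in a countable dense subset of $\mathcal S$, and hence for all $x^*\in\mathcal S$. Taking $x^*$ to be a cluster point completes the proof. ∎

Put $\mathcal N=\sum_kq_k^2r_k^2$ and $\mathcal D=\sum_kd_k^2\ge d_1^2$. By Lemmas 4.1 and 6.1 with $\Phi=0$, a tuning is stable as soon as

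$$\mathcal N\le\theta\,\mathcal D\qquad\text{for some fixed }\theta<1.\tag{6.1}$$

### 6.2 Proof of Theorem 4.2

Write $\gamma=\tan\varphi$ with $\varphi\in(0,\pi/2)$, and set $\rho=\sqrt{1+\gamma^2}=1/\cos\varphi$.

*Sufficiency.* Let $(K+1)\varphi<\pi/2$. Unbiasedness, monotonicity and (2.1) give $\|z_k-x\|\le\rho r_k$. Hence $r_k\le\rho r_{k-1}+d_k$, with $r_0=0$. Define $R_0=0$ and $R_k=\rho R_{k-1}+d_k$, so that $r_k\le R_k$. Consider the quadratic form

$$\mathcal Q(R)=\sum_{k=1}^K(R_k-\rho R_{k-1})^2-\gamma^2\sum_{k=1}^KR_k^2=2\sum_{k=1}^KR_k^2-\rho^2R_K^2-2\rho\sum_{k=2}^KR_kR_{k-1}.$$

The numbers $\chi_k=\sin k\varphi$ are positive for $1\le k\le K$ and satisfy $\rho(\chi_{k-1}+\chi_{k+1})=2\chi_k$. Comparing coefficients gives

$$\mathcal Q(R)=\rho\sum_{k=2}^K\chi_k\chi_{k-1}\Big(\frac{R_k}{\chi_k}-\frac{R_{k-1}}{\chi_{k-1}}\Big)^2+\frac{\rho^2\sin\varphi\,\cos((K+1)\varphi)}{\sin K\varphi}\,R_K^2.$$

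Thus $\mathcal Q$ is positive definite. So there is $\theta=\theta(K,\gamma)<1$ with $\mathcal Q(R)\ge(1-\theta)\sum_k(R_k-\rho R_{k-1})^2$. This says $\gamma^2\sum_kR_k^2\le\theta\mathcal D$, which implies (6.1).

*Necessity.* Let $(K+1)\varphi\ge\pi/2$, and define $\psi$ by $K(\varphi+\psi)=\pi-2\varphi$. Then $-\varphi<\psi\le\varphi$. On $\mathbb R^2=\mathbb C$, take

$$\hat F(x,\xi)=ix,\qquad B(x)=i\gamma^{-1}\tan(\psi)\,x.$$

The only solution is $0$. By (3.3), $w_k=\Lambda^kx$, where

$$\Lambda=\frac{1-i\tan\varphi}{1+i\tan\psi}=\frac{\cos\psi}{\cos\varphi}\,e^{-i(\varphi+\psi)},\qquad|\Lambda|\ge1.$$

Therefore $x^+=Px$ with

$$P=i\gamma+(1-i\gamma)\Lambda^K=i\gamma-|\Lambda|^K\frac{e^{i\varphi}}{\cos\varphi}.$$

Since $\operatorname{Re}P=-|\Lambda|^K\le-1$, the iterates do not converge unless $x^0=0$. ∎

### 6.3 Proof of Theorem 4.3

For a constant step, $Z-Q=K\gamma^2\big(\gamma^2(K+1)(2K+1)/6-1\big)$. The negative statement therefore follows from Proposition 5.1.

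For the positive statement, we show that $d_k/\gamma$ is on average at least the speed of the noiseless trajectory, up to the decrease of a potential. Since $r_k$ is roughly at most $k\gamma$ times that speed, the energy decreases when $(K\gamma)^2/3<1$.

Put $\tau=K\gamma$. By enlarging $C$, we may assume that $K$ is large. Since $\tan\frac\pi{2K+2}>\frac1K$ for $K\ge2$, Theorem 4.2 lets us assume $1\le\tau\le\sqrt3$. Set

$$m=\lceil K^{5/6}\rceil,\qquad\varepsilon=m\gamma,\qquad\rho=\sqrt{1+\gamma^2}.$$

Then $K^{-1/6}\le\varepsilon\le4K^{-1/6}\le1$ and $\rho^{2K}=1+O(1/K)$. All implied constants below are absolute.

**Step 1: the potential.** The map $G=J_\gamma\circ(\mathrm{Id}-\gamma F)$ is $\rho$-Lipschitz by (2.2). Define

$$a(x)=\frac1\varepsilon\max_{1\le l\le m}|G^lx-x|,\qquad\Psi(x)=\frac1K\sum_{l=1}^K|G^lx-x|^2,\qquad\Phi=2a^2+\frac{2\Psi}{\varepsilon^2}.$$

The function $\sqrt\Phi$ is a norm of the vector $(G^lx-x)_{l\le K}$. It is $O(1/\varepsilon)$-Lipschitz and vanishes on $\mathcal S$.

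Fix the anchor $x$, and write $u_k=G^kx$, $a=a(x)$ and $a_+=a(u_K)$. Splitting the orbit into blocks of length $m$ gives

$$|u_k-x|\le\rho^k\lceil k/m\rceil\varepsilon a\le\rho^k(k\gamma+\varepsilon)a.\tag{6.2}$$

Consequently $\Psi(x)\le(\tau^2/3+O(\varepsilon))a^2$. Moreover $a_+\le\rho^Ka$ and $\Psi(u_K)\le\rho^{2K}\Psi(x)$, so $\Phi(u_K)=O(a^2/\varepsilon^2)$.

**Step 2: comparison with the noiseless orbit.** Let $e_k=\|w_k-u_k\|$, so that $e_0=0$. By (3.3), (2.2) and (6.2),

$$e_{k+1}^2\le\rho^2e_k^2+\gamma^2r_k^2\le(1+3\gamma^2)e_k^2+O(\gamma^2a^2).$$

Thus $e_k=O(aK^{-1/2})$ for $k\le K$. Also $\|x^+-u_K\|\le e_K+\gamma r_K=O(aK^{-1/2})$. Since $K^{-1/2}\le\varepsilon^3$, Step 1 gives

$$\frac1K\sum_kr_k^2\le\Big(\frac{\tau^2}3+O(\varepsilon)\Big)a^2,\qquad\mathbb E\Phi(x^+)\le\Phi(u_K)+O(\varepsilon a^2).\tag{6.3}$$

Define $\nu_k\in\partial g(u_k)$ by $u_{k-1}-u_k=\gamma(F(u_{k-1})+\nu_k)$, and put

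$$p=F(x)+\frac1K\sum_{k=1}^K\nu_k.$$

The actual iterates satisfy $w_{k-1}-w_k=\gamma(F(w_{k-1})+\zeta_{k-1}+\beta_k)$, with $\zeta_0=0$. Summing both recursions gives

$$\gamma\sum_k\mathbb E(\beta_k-\nu_k)=\mathbb E(u_K-w_K)+\gamma\sum_k\mathbb E\big(F(u_{k-1})-F(w_{k-1})\big)=O(aK^{-1/2}).$$

Now $d_k=\gamma\|F(x)+\beta_k\|$, and $s^2\ge2as-a^2$ for every real $s$. Using $\tau\ge1$, we obtain

$$\frac1{K\gamma^2}\sum_kd_k^2\ge2a|p|-a^2-O(\varepsilon a^2).\tag{6.4}$$

**Step 3: dissipation between points of the orbit.** Let $c_{ik}=\langle\nu_i-\nu_k,u_i-u_k\rangle\ge0$. By (2.2),

$$|u_i-u_k|^2+2\gamma c_{ik}\le|u_i-u_k+\gamma(\nu_i-\nu_k)|^2\le\rho^2|u_{i-1}-u_{k-1}|^2.$$

Iterating this at a fixed shift $s$ yields

$$2\gamma\sum_{i=1}^Kc_{i,i+s}\le\rho^{2K}|u_s-x|^2-|u_{K+s}-u_K|^2.$$

Sum over $s=1,\dots,K$ and use $c_{ik}=c_{ki}$. This gives

$$\bar c\triangleq\frac1{mK}\sum_{i=1}^m\sum_{k=1}^Kc_{ik}\le\frac{\rho^{2K}\Psi(x)-\Psi(u_K)}{\varepsilon}.\tag{6.5}$$

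**Step 4: a lower bound for $|p|$.** This is the only step that uses $B=\partial g$. Choose $l\le m$ with $|u_{K+l}-u_K|=\varepsilon a_+$. For $1\le i\le m$, put $v_i=u_i-u_{i+l}$. Then

$$\rho^{-K}\varepsilon a_+\le|v_i|\le\rho^K\varepsilon a.$$

Add the subgradient inequalities

$$g(u_{i+l})\ge g(u_k)+\langle\nu_k,u_{i+l}-u_k\rangle,\qquad g(u_k)\ge g(u_i)+\langle\nu_i,u_k-u_i\rangle.$$

With $\Delta_j=u_j-u_{j+1}$, we get

$$\langle\nu_k,v_i\rangle+c_{ik}\ge g(u_i)-g(u_{i+l})\ge\sum_{j=i}^{i+l-1}\langle\nu_{j+1},\Delta_j\rangle.$$

By the definition of $\nu_{j+1}$ and Young's inequality,

$$\langle F(x)+\nu_{j+1},\Delta_j\rangle=\frac{|\Delta_j|^2}\gamma-\langle F(u_j)-F(x),\Delta_j\rangle\ge(1-\varepsilon)\frac{|\Delta_j|^2}\gamma-\frac{\gamma|u_j-x|^2}{4\varepsilon}.$$

Here $j<2m$, so $|u_j-x|=O(\varepsilon a)$ by (6.2). Also $\sum_j|\Delta_j|^2/\gamma\ge|v_i|^2/(l\gamma)\ge|v_i|^2/\varepsilon$. Therefore

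$$\langle F(x)+\nu_k,v_i\rangle+c_{ik}\ge\varepsilon a_+^2-O(\varepsilon^2a^2).$$

Averaging over $i\le m$ and $k\le K$ gives

$$\rho^K\varepsilon a|p|\ge\varepsilon a_+^2-\bar c-O(\varepsilon^2a^2).$$

Insert (6.5) and divide by $\rho^K\varepsilon$. Replacing the powers of $\rho$ by $1$ costs $O(a^2/(K\varepsilon^2))=O(\varepsilon a^2)$. The result can be written as

$$2a|p|-a^2\ge a^2-\Phi(x)+\Phi(u_K)-O(\varepsilon a^2).\tag{6.6}$$

**Step 5: conclusion.** Sum Lemma 4.1 with $u=x^*\in\mathcal S$, and apply (6.3), (6.4) and (6.6). Since $K\gamma^2=\gamma\tau$,

$$\mathbb E\big[|x^+-x^*|^2+\gamma\tau\Phi(x^+)\big]\le|x-x^*|^2+\gamma\tau\Phi(x)-\gamma\tau\Big(1-\frac{\tau^2}3-O(\varepsilon)\Big)a^2.$$

The last bracket is positive if $\tau\le\sqrt3-CK^{-1/6}$ with $C$ large enough. As $a\ge d_1(x)/\varepsilon$, Lemma 6.1 applies. ∎

### 6.4 Proof of Theorem 4.4

By Proposition 5.1, stability forces $Z\le Q$. Then (3.2) gives $Z\le Q\le2$, and hence $S^4\le8K$.

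Now take the tuning (4.1), whose reach is at least $K\cdot\frac14K^{-3/4}$. The idea is to measure the later iterates from $w_1$, which is deterministic. Put $r=r_1=d_1$. We have

$$\gamma_1A_1=(x-\gamma_1F(x))-(w_1-\gamma_1F(w_1)),$$

so (2.2) gives $|A_1|\le2r$. Also $|F(x)+\beta_1|=\sqrt3\,r\le2r$. Define

$$e_k=\|z_k-w_1\|,\qquad t_k=\sum_{j=2}^kq_j,\qquad\mathcal N_k=\sum_{j\le k}q_j^2r_j^2.$$

Monotonicity gives $\langle A_k,w_k-w_1\rangle\ge\langle A_1,w_k-w_1\rangle$. For $k\ge2$, Lemma 4.1 with $u=w_1$ therefore yields

$$e_k^2\le e_{k-1}^2-d_k^2+q_k^2r_k^2+4q_kr(e_{k-1}+d_k)\le(e_{k-1}+2q_kr)^2+q_k^2r_k^2.$$

Since $e_1\le\sqrt{\mathcal N_1}$, induction shows that $e_k\le2rt_k+\sqrt{\mathcal N_k}$.

Next, $w_1=J_{\gamma_k}(w_1+\gamma_k\beta_1)$. Nonexpansiveness of $J_{\gamma_k}$ gives $\|w_k-w_1\|\le e_{k-1}+2q_kr$, and hence

$$r_k\le r+2rt_k+\sqrt{\mathcal N_{k-1}}.$$

As long as $\mathcal N_{k-1}\le r^2$, this implies $r_k\le2r(1+t_k)\le\frac52K^{1/4}r$, and so $q_k^2r_k^2\le\frac{25}{64K}r^2$. Starting from $\mathcal N_1=r^2/3$, induction gives

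$$\mathcal N_K\le\Big(\frac13+\frac{25}{64}\Big)r^2\le\frac34\mathcal D.$$

This is (6.1) with $\theta=3/4$. ∎

### 6.5 Proof of Proposition 4.5

By convexity of the squared norm,

$$|x^+-x^*|^2\le\frac1K\sum_k\Big|\frac{x+z_k}2-x^*\Big|^2=\frac12|x-x^*|^2+\frac1{2K}\sum_k|z_k-x^*|^2-\frac1{4K}\sum_k|z_k-x|^2.$$

Put $\pi_k=(K-k+1)/(2K)\le\frac12$. Lemma 4.1 gives

$$\|x^+-x^*\|^2\le|x-x^*|^2-\mathcal D+\mathcal N-2\sum_k\pi_kq_k\mathbb E\langle A_k,w_k-x^*\rangle,\tag{6.7}$$

where now

$$\mathcal N=\sum_k\pi_kq_k^2r_k^2,\qquad\mathcal D=\sum_k\pi_kd_k^2+\frac1{4K}\sum_k\|z_k-x\|^2\ge\frac{d_1^2}2.$$

Since $r_k^2\le2\|z_{k-1}-x\|^2+2d_k^2$ and $q_k^2\le1/(8K)$, we have $\mathcal N\le\mathcal D/2$. Lemma 6.1 applies with $\Phi=0$. ∎

### 6.6 Proof of Theorem 4.6

With $L=1$ we have $\eta=1/\kappa$.

*Upper bounds.* Inequality (6.7) also holds for the original restart, with $\pi_k=1$ and the quantities $\mathcal N,\mathcal D$ of (6.1). For either restart, suppose that $\mathcal N\le\frac34\mathcal D$. Then $\mathcal D-\mathcal N\ge\mathcal N/3$. Moreover,

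$$\langle A_k,w_k-x^*\rangle\ge\eta|w_k-x^*|^2,\qquad r_k^2+\|w_k-x^*\|^2\ge\tfrac12|x-x^*|^2.$$

Hence

$$\|x^+-x^*\|^2\le\Big(1-\sum_k\pi_k\min\{q_k^2/6,\ q_k/\kappa\}\Big)|x-x^*|^2.\tag{6.8}$$

We apply (6.8) three times.

- For $K=1$ and $q_1=\frac12$, the sum is at least $1/(24\kappa)$. The cost is $O(M\kappa)$.
- For (4.1) with $K=M$ and $\kappa\ge M^{3/4}$, the sum is at least $M^{1/4}/(192\kappa)$. The cost is $O(M^{3/4}\kappa)$.
- For (4.2) with $K=M$ and $q_k=(8M)^{-1/2}$, the sum is $\Omega(\min\{1,\sqrt M/\kappa\})$. This proves (c).

It remains to achieve the cost $O(M+\kappa^2)$, for which we argue as in [12]. Take $\gamma=\eta/16$ and put $e_k=\|z_k-x^*\|$. Lemma 4.1 and $r_k^2\le2\|w_k-x^*\|^2+2e_0^2$ give

$$e_k^2\le e_{k-1}^2-\gamma\eta\big(d_k^2+\|w_k-x^*\|^2\big)+2\gamma^2e_0^2\le(1-\gamma\eta/2)e_{k-1}^2+2\gamma^2e_0^2.$$

For $K=\lceil64\kappa^2\rceil$ we obtain $e_K^2\le(\exp(-2)+\frac14)e_0^2\le\frac12e_0^2$.

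*Lower bounds.* Fix a tuning and a number $T$ that halve the error. The cost is at least $M+2K$, so we may assume that

$$K<\kappa^2/(40\cdot8^4).\tag{6.9}$$

In particular $\eta\le\frac12$. We use the regularized version of (5.1),

$$\hat F(x,\xi)=(\lambda+\sigma\xi\mathbf j)x,\qquad\lambda=\eta+\omega\mathbf i,\qquad\sigma^2=1-|\lambda|^2,\qquad B=0,$$

where $|\lambda|\le\frac12$ and $\xi$ has mean $0$ and variance $1$ over the $M$ scenarios. Then (2.1) holds and $\mathbb E|x^T|^2=(\mathbb E|P|^2)^T|x^0|^2$. So $\mathbb E|P|^2<1$ for every such $\omega$.

Take $|x|=1$ and identify the span of $x$ and $\mathbf ix$ with $\mathbb C$, so that $x=1$. The means of the iterates satisfy

$$\bar w_k=\bar z_{k-1}-q_k\lambda,\qquad\bar z_k=\bar z_{k-1}-q_k\lambda\bar w_k.$$

Thus $\bar z_k-1+\lambda s_k=-\lambda\sum_{j\le k}q_j(\bar w_j-1)$. By induction, whenever $|\lambda|s_k\le\frac18$,

$$|\bar w_k-1|\le\tfrac14,\qquad|\bar z_k-1+\lambda s_k|\le\tfrac14|\lambda|s_k.\tag{6.10}$$

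It follows that $|\bar w_k-1|\ge\frac34|\lambda|s_k$ whenever $|\lambda|s_{k-1}\le\frac18$.

The variances $v_k=\|z_k-\bar z_k\|^2$ satisfy

$$v_k=(1-2q_k\eta+q_k^2)v_{k-1}+\sigma^2q_k^2|\bar w_k-1|^2\ge(1-\eta^2)v_{k-1}+\tfrac34q_k^2|\bar w_k-1|^2.$$

By (6.9), $(1-\eta^2)^K\ge\frac14$. For every $l\le K$ with $|\lambda|s_{l-1}\le\frac18$, we conclude that

$$v_K\ge\frac{|\lambda|^2}{10}\sum_{k\le l}q_k^2s_k^2\ge\frac{|\lambda|^2s_l^4}{40K},\tag{6.11}$$

where the last step is (3.2) applied to the first $l$ steps.

First take $\omega=0$. If $\eta S>\frac18$, apply (6.11) at the first $l$ with $\eta s_l>\frac18$. Together with (6.9) this gives $v_K>1$, which is impossible. Hence $\eta S\le\frac18$, and (6.10) gives $|\bar z_K|\ge1-2\eta S$. Halving the error then requires $(1-2\eta S)^{2T}\le\frac12$, so

$$T\ge\kappa/(8S).\tag{6.12}$$

Next we bound $S$, for which we may assume $S\ge1$. Choose $\omega$ with $|\lambda|=1/(8S)$, which is possible because $\eta S\le\frac18$. Apply the identity in the proof of Lemma 4.1 to the means. With (6.10), it gives

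$$|\bar z_K|^2\ge1-|\lambda|^2Q-2\eta\sum_kq_k|\bar w_k|^2\ge1-|\lambda|^2Q-4\eta S.$$

Since $|\bar z_K|^2+v_K<1$, inequality (6.11) with $l=K$ yields

$$Z/10\le Q+256\,\eta S^3.$$

We now use (3.2).

- For a constant step, $Q=S^2/K$ and $Z\ge S^4/(4K)$. Hence $S=O(1+K/\kappa)$.
- In general, $Q\le\sqrt{2Z}\le Z/20+10$, so $Z=O(1+\eta S^3)$. Hence $S=O(K^{1/4}+K/\kappa)$.

By (6.12), the cost is at least $\kappa(M+2K)/(8S)$. In the first case this is $\Omega(\min\{M\kappa,\kappa^2\})$. In the second it is $\Omega(\min\{M^{3/4}\kappa,\kappa^2\})$, because $M+K\ge M^{3/4}K^{1/4}$. ∎

## 7 Conclusion

With a constant step, the inner loop of VRHGS has bounded reach on merely monotone problems, however many samples it draws. The critical reach tends to $\pi/2$ for inclusions and to $\sqrt3$ for games. One long opening step raises it to order $K^{1/4}$, which is best possible, and an averaged restart raises it to order $K^{1/2}$.

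Our results concern fixed smoothing and regularization parameters and a tuning that is repeated in every epoch. We have not determined the exact threshold for games at each finite $K$. We also leave open whether tunings that vary between epochs can beat the exponent $3/4$ in Theorem 4.6.
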